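\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,bm,booktabs}
\usepackage{hyperref}

\def\gA{{\mathcal{A}}}
\def\gS{{\mathcal{S}}}
\def\sR{{\mathbb{R}}}
\def\sG{{\mathsf{G}}}
\def\sB{{\mathsf{B}}}
\def\sU{{\mathsf{U}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{prop}{Proposition}
\newenvironment{proof}{\par\noindent Proof:}{\hfill$\square$\par\medskip}

\begin{document}
\title{On the Smoothed Complexity of \\ Unregularized Policy Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Policy mirror descent (PMD) with the Euclidean distance and a constant step size $\eta$ reaches an optimal policy in finitely many iterations. Known bounds multiply the inverse advantage gap by a power of the horizon $H=1/(1-\gamma)$, and such a product is unavoidable in the worst case. We ask how long PMD takes on a typical problem. Let the transitions be arbitrary, let the costs be independent with densities at most $\phi$, and put $n=|\gS||\gA|\phi$. We show that accuracy $\epsilon$ takes $O((H+n/\eta)\ln(H/\epsilon))$ iterations in expectation, and we give a corresponding tail bound for exact termination. Neither term can be dropped. With the KL divergence, the product $Hn$ remains. For the random MDPs in the experiments of Lin and Zhang \cite{lin}, we prove that the termination time has a Fr\'echet limit law that does not involve the discount factor.
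\end{abstract}

\section{Introduction}
One line of work on PMD \cite{lan,xiao,johnson} obtains linear rates by letting the step size grow, which moves the method towards policy iteration. A second line keeps the step size fixed and uses the optimal advantage gap $\Delta$ \cite{khodadadian}. Lin and Zhang \cite{lin} proved that PMD with a smooth mirror map then terminates, without giving a count for general step sizes. Liu et al.\ \cite{liu} treated the Euclidean case together with projected policy gradient. The best count that we know is due to Li and Wei \cite[Theorem 3.4]{liwei}. For decomposable mirror maps with bounded gradient, it is
\begin{equation}\label{eq:known}
O\left(\frac{H^2}{\Delta}+\frac{H}{\eta\Delta}\right).
\end{equation}

Lin and Zhang test their theory on a randomly generated MDP with $H=1000$. They note that its gap is small, and that the Euclidean distance beats the KL divergence on it. On that instance $H^2/\Delta$ is about $8\times10^8$. This suggests our question: \emph{how many iterations does PMD need when the MDP is random, and does the horizon still multiply the inverse gap?}

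We answer it for arbitrary transitions, with only the costs random. The gap is then at least of order $1/n$, so Eq.~\eqref{eq:known} gives $O(H^2n+Hn/\eta)$. We prove $O(H+n/\eta)$, up to one logarithm (Theorem \ref{thm:main}). No analysis through $\Delta$ alone can give this (Remark \ref{rem:worst}). We instead introduce a margin for each state, bound the number of iterations by the sum of the inverse margins (Theorem \ref{thm:det}), and show that the margins are rarely small. Theorem \ref{thm:lower} gives lower bounds for both terms, Theorem \ref{thm:kl} shows that KL can need $Hn$ iterations, and Theorem \ref{thm:law} gives the limit law for the ensemble of \cite{lin}.

Our model is the bounded-density form \cite{beier} of smoothed analysis \cite{spielman}. That random costs separate the best solution from the second best is the isolation lemma \cite{mvv,beier}, and Li et al.\ \cite{genli} proved a version for the advantage gap. Smoothed condition numbers have been used for belief propagation \cite{brunsch} and for gradient methods in matrix games \cite{anagnostides}. Christ and Yannakakis \cite{christ} proved superpolynomial smoothed lower bounds for policy iteration under undiscounted criteria. We know of no earlier smoothed or average-case analysis of PMD.

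\section{Preliminaries}
We write $\Delta(\gA)$ for the probability simplex over $\gA$, $e_a$ for its vertices, and $\proj$ for the Euclidean projection onto it. Inequalities between vectors are entrywise.

\subsection{Notation of MDP}
We use the notation of \cite{xiao,lin}. The MDP $(\gS,\gA,P,R,\gamma)$ has $S=|\gS|$ states, $A=|\gA|\ge2$ actions and horizon $H=1/(1-\gamma)$. The entries $R_{s,a}\in[0,1]$ are minimized, so we call them costs. A policy $\pi$ has transition matrix $P(\pi)$, cost vector $r(\pi)$, and values
\[ V(\pi)=(I-\gamma P(\pi))^{-1}r(\pi),\qquad Q_{s,a}(\pi)=R_{s,a}+\gamma\langle P(\cdot|s,a),V(\pi)\rangle . \]
The optimal values are $V^*$ and $Q^*$. The performance difference lemma \cite{kakade} reads
\begin{equation}\label{eq:pdl}
V(\pi)-V(\pi')=(I-\gamma P(\pi'))^{-1}\big(\langle Q_s(\pi),\pi_s-\pi'_s\rangle\big)_{s\in\gS}.
\end{equation}

Let $\Delta_s\geq 0$ be the difference between the two smallest entries of $Q^*_s$, and let $\Delta=\min_s\Delta_s$. If $\Delta>0$, the optimal policy $\pi^*$ is unique. We then denote its action at $s$ by $a_s^*$ and put
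\[ x_s(\pi)=1-\pi_{s,a_s^*},\qquad N=(I-\gamma P(\pi^*))^{-1}. \]
The entry $N_{s',s}$ is the discounted number of visits to $s$ starting from $s'$. Each row of $N$ sums to $H$, and conditioning on the first visit to $s$ gives $N_{s',s}\le N_{s,s}$.

\subsection{Policy Mirror Descent}
Except in Theorem \ref{thm:kl}, the mirror map $h$ is convex and continuously differentiable on all of $\Delta(\gA)$. With $D(p,p')=h(p)-h(p')-\langle\nabla h(p'),p-p'\rangle$, PMD is
\begin{equation}\label{eq:pmd}
\pi_s^{(k+1)}\in\mathop{\arg\min}_{p\in\Delta(\gA)}\left\{\eta\langle Q_s(\pi^{(k)}),p\rangle+D(p,\pi_s^{(k)})\right\},\quad\forall s\in\gS .
\end{equation}
The first-order optimality condition gives the three-point inequality
\begin{equation}\label{eq:three}
\eta\langle Q_s(\pi^{(k)}),\pi_s^{(k+1)}-p\rangle\le D(p,\pi_s^{(k)})-D(p,\pi_s^{(k+1)}),\quad\forall p\in\Delta(\gA).
\end{equation}
We write $w^{(k)}=V(\pi^{(k)})-V^*$ and $D_s^{(k)}=D(\pi^*_s,\pi_s^{(k)})$. The two iteration counts of interest are
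\[ K_\epsilon=\min\{k:\|w^{(k)}\|_\infty\le\epsilon\}\quad(0<\epsilon\le H),\qquad K=\min\{k:w^{(k)}=0\}. \]

The mirror map enters our bounds through
\[ \omega(x)=\sup\{D(e_a,p): a\in\gA,\ p\in\Delta(\gA),\ 1-p_a\le x\},\qquad \Lambda=\int_0^\infty\frac{\omega(x)}{x^2}\,dx . \]
The function $\omega$ is non-decreasing and constant on $[1,\infty)$, so $\omega\le\omega(1)\le\Lambda$. For exact termination we assume that, for some $L>0$ and $\nu\in(0,1]$,
\begin{equation}\label{eq:holder}
\norm{\nabla h(p)-\nabla h(e_a)}_\infty\le L(1-p_a)^\nu,\quad\forall a\in\gA,\ p\in\Delta(\gA).
\end{equation}
Then $D(e_a,p)\le\langle\nabla h(e_a)-\nabla h(p),e_a-p\rangle\le2L(1-p_a)^{1+\nu}$, so $\Lambda\le2L(1+1/\nu)$. The Euclidean map $h(p)=\frac12\norm{p}_2^2$ has $L=\nu=1$ and $\Lambda=2$.

\subsection{Random Costs}
We call an MDP \emph{$\phi$-smoothed} if $P$ and $\gamma$ are fixed and the costs are independent random variables in $[0,1]$ with densities at most $\phi$. Necessarily $\phi\ge1$, and we put
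\[ n=SA\phi . \]
For example, an adversary may choose $P$, $\gamma$ and an interval of length $1/\phi$ for each cost, from which the cost is then drawn uniformly.

\section{Convergence of Value Function and Policy}
In this section the MDP is fixed and $\Delta>0$. The first proposition is the argument of Xiao \cite[Theorem 8]{xiao}, started at iteration $k$ and kept in vector form.

\begin{prop}\label{prop:restart}
For all $k,m\ge0$, we have $0\le w^{(k+1)}\le w^{(k)}$ and
\[ (m+1)\,w^{(k+m)}\le N\left(w^{(k)}+D^{(k)}/\eta\right). \]
\end{prop}
\begin{proof}
Let $u_s^{(i)}=\langle Q_s(\pi^{(i)}),\pi_s^{(i)}-\pi_s^{(i+1)}\rangle$. Taking $p=\pi_s^{(i)}$ in Eq.~\eqref{eq:three} shows that $u^{(i)}\ge0$. Hence Eq.~\eqref{eq:pdl} gives $w^{(i)}-w^{(i+1)}\ge u^{(i)}\ge0$. Now apply Eq.~\eqref{eq:pdl} with $\pi'=\pi^*$ and Eq.~\eqref{eq:three} with $p=\pi_s^*$:
\[ w^{(i)}\le N\left(u^{(i)}+\frac{D^{(i)}-D^{(i+1)}}{\eta}\right)\le N\left(w^{(i)}-w^{(i+1)}+\frac{D^{(i)}-D^{(i+1)}}{\eta}\right). \]
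Sum over $i=k,\dots,k+m$ and use the monotonicity of $w^{(i)}$.
\end{proof}

State $s$ enters this bound with a weight of up to $N_{s,s}$, which may equal $H$. But a mistake at a frequently visited state is usually also paid for many times. The next definition compares these two effects.

\begin{defn}
The price $\theta_s$ and the margin $\mu_s$ of a state $s$ are
\[ \theta_s=\min\left\{V_s(\pi)-V_s^*:\ \pi_{s,a_s^*}=\tfrac12\right\},\qquad \mu_s=\theta_s/N_{s,s}. \]
In the minimum, the policy is unrestricted at all other states.
\end{defn}

To study $\theta_s$, we stop the process on its first visit to $s$ and charge a terminal cost $v\in\sR$. This is a form of the absorbing MDP of Agarwal et al.\ \cite{agarwal}. Its optimal value $W(v)$ is the unique solution of
\[ W_s(v)=v,\qquad W_{s'}(v)=\min_a\left\{R_{s',a}+\gamma\langle P(\cdot|s',a),W(v)\rangle\right\},\quad\forall s'\ne s. \]
It does not depend on the costs at $s$. Each entry of $W$ is a minimum of finitely many affine functions of $v$ with slopes in $[0,1]$, one for each deterministic policy. Therefore
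\[ g_a(v)=v-R_{s,a}-\gamma\langle P(\cdot|s,a),W(v)\rangle\quad\text{and}\quad g_{-a}(v)=\max_{a'\ne a}g_{a'}(v) \]
are convex and piecewise linear, with slopes in $[1-\gamma,1]$. Any policy $\pi$ has value $V(\pi)$ in the stopped problem with $v=V_s(\pi)$. So $V(\pi)\ge W(V_s(\pi))$, and the Bellman equation gives $V^*=W(V_s^*)$. It follows that
\begin{equation}\label{eq:g}
\sum_a\pi_{s,a}\,g_a(V_s(\pi))\ge0,\qquad g_a(V_s^*)=V_s^*-Q_{s,a}^* .
\end{equation}
These facts also hold when $\Delta=0$.

\begin{prop}\label{prop:sharp}
Let $b=a_s^*$. Then $V_s^*+\theta_s$ is the unique root of $g_b+g_{-b}$, and $\theta_s>0$. Every policy satisfies
\[ V_s(\pi)-V_s^*\ge\max\{\theta_s,\Delta_s\}\,x_s(\pi). \]
\end{prop}
\begin{proof}
Let $\bar v$ be the root. Since $(g_b+g_{-b})(V_s^*)=-\Delta_s<0$, we have $\bar v>V_s^*$. If $\pi_{s,b}=\frac12$, then Eq.~\eqref{eq:g} gives $V_s(\pi)\ge\bar v$. Conversely, take a policy that is greedy for $W(\bar v)$ away from $s$, and that mixes $b$ equally with a maximizer in $g_{-b}(\bar v)$ at $s$. The vector $W(\bar v)$ solves the evaluation equation of this policy. Hence $\bar v=V_s^*+\theta_s$.

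Now fix $\pi$, and let $v=V_s(\pi)$, $x=x_s(\pi)$ and $\lambda=(v-V_s^*)/\theta_s$. We claim that $x\le\lambda$, which is trivial if $\lambda\ge1$. Otherwise put $c=g_b(\bar v)>0$. Convexity gives $g_b(v)\le\lambda c$, and monotonicity gives $g_{-b}(v)\le-c$. By Eq.~\eqref{eq:g},
\[ 0\le(1-x)g_b(v)+x\,g_{-b}(v)\le(\lambda-x)c, \]
which proves the claim. Finally, $V_s(\pi)\ge\langle Q_s^*,\pi_s\rangle\ge V_s^*+\Delta_sx$.
\end{proof}

We combine the two propositions by halving the error repeatedly, as in the analysis of restarts under sharpness \cite{roulet}. The point is that state $s$ is expensive only while the error is comparable to $\theta_s$.

\begin{thm}\label{thm:det}
Consider PMD with any initial policy and any step size $\eta>0$, and suppose that $\Lambda<\infty$.
\begin{enumerate}
\item For every $\epsilon\in(0,H]$,
\[ K_\epsilon\le3H\ln\frac{2H}{\epsilon}+\frac{4\Lambda}{\eta}\min\left\{\sum_{s\in\gS}\frac{N_{s,s}}{\max\{\theta_s,\epsilon\}},\ \frac{H}{\max\{\Delta,\epsilon\}}\right\}. \]
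\item Suppose that Eq.~\eqref{eq:holder} holds, and let $\epsilon_0(d)=d\min\{\frac12,(\frac{\eta d}{8L})^{1/\nu}\}$. Then $K\le K_{\epsilon_0(\Delta)}+1$. In particular,
\[ K\le1+3H\ln\frac{2H}{\epsilon_0(\Delta)}+\frac{4\Lambda}{\eta}\min\left\{\sum_{s\in\gS}\frac1{\mu_s},\ \frac H\Delta\right\}. \]
\end{enumerate}
\end{thm}
\begin{proof}
\begin{enumerate}
\item Suppose that $\|w^{(k)}\|_\infty\le\rho$. Proposition \ref{prop:sharp} gives $D_s^{(k)}\le\omega(\rho/\theta_s)$, so Proposition \ref{prop:restart} gives
\[ (m+1)\|w^{(k+m)}\|_\infty\le H\rho+\frac1\eta\sum_sN_{s,s}\,\omega(\rho/\theta_s). \]
Thus the error is at most $\rho/2$ after $\lfloor2H+\frac{2}{\eta\rho}\sum_sN_{s,s}\,\omega(\rho/\theta_s)\rfloor$ further iterations.

Apply this with $\rho_j=2^{-j}H$ for $0\le j<\lceil\log_2(H/\epsilon)\rceil$. The terms $2H$ add up to at most $3H\ln(2H/\epsilon)$. Since $\omega(x)/x\le2\int_x^{2x}\omega(y)y^{-2}dy$ and every $\rho_j$ exceeds $\epsilon$, for any $\theta>0$ we have
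\[ \sum_j\frac{\omega(\rho_j/\theta)}{\rho_j}\le\frac2\theta\int_{\epsilon/\theta}^\infty\frac{\omega(y)}{y^2}\,dy\le\frac2\theta\min\left\{\Lambda,\frac{\omega(1)\theta}{\epsilon}\right\}\le\frac{2\Lambda}{\max\{\theta,\epsilon\}}. \]
This gives the first entry of the minimum. For the second, repeat the argument with the estimate $\|ND^{(k)}\|_\infty\le H\omega(\rho/\Delta)$.

\item Suppose that $\|w^{(k)}\|_\infty\le\epsilon_0(\Delta)$, fix $s$, and let $b=a_s^*$. Then $Q_{s,a}(\pi^{(k)})-Q_{s,b}(\pi^{(k)})\ge\Delta/2$ for all $a\ne b$. Moreover, $Lx_s(\pi^{(k)})^\nu\le\eta\Delta/8$ by Proposition \ref{prop:sharp}. The gradient of the objective of Eq.~\eqref{eq:pmd} at $e_b$ is
\[ \eta Q_s(\pi^{(k)})+\nabla h(e_b)-\nabla h(\pi_s^{(k)}). \]
Each of its other entries exceeds its $b$-th entry by at least $\eta\Delta/4$. By convexity, $e_b$ is the unique minimizer.
\end{enumerate}
\end{proof}

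\begin{remark}\label{rem:worst}
When the optimal policy is unique, Theorem \ref{thm:det} replaces the term $H^2/\Delta$ of Eq.~\eqref{eq:known} by $H$ times a logarithm. The term $H/(\eta\Delta)$ cannot be improved as a function of $\Delta$.

To see this, let $s$ have a self-loop of cost $0$ and an exit of cost $\Delta\le1$. The exit leads to an absorbing state with costs $0$ and $1$, where the policy starts at the optimal action. If the exit has probability $x$, the two $Q$-values at $s$ differ by $\Delta(1-\gamma)/(1-\gamma+\gamma x)\le\Delta/(Hx)$. Starting from $x=\frac12$, Euclidean PMD therefore needs at least $H/(8\eta\Delta)$ iterations to bring $x$ below $\frac14$. Here $\theta_s=\Delta/(2-\gamma)$ and $N_{s,s}=H$, so the margin gives the correct order.
\end{remark}

\section{Faster Convergence under Random Costs}
We now show that the situation of Remark \ref{rem:worst} is rare. The first statement below is the usual isolation argument. The second needs more, because both $N_{s,s}$ and $\theta_s$ depend on all the costs. The idea is that a margin can be much smaller than the gap only where $\ln\theta_s$ falls quickly as the cost of the optimal action rises.

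\begin{prop}\label{prop:iso}
In a $\phi$-smoothed MDP, every state $s$ satisfies the following.
\begin{enumerate}
\item $\Pr(\Delta_s\le d)\le A\phi d$ for all $d\ge0$. In particular, $\Delta>0$ almost surely.
\item $\displaystyle\E\left[\frac{N_{s,s}}{\theta_s+\epsilon}\right]\le2A\phi\ln\frac{2H}{\epsilon}$ for all $\epsilon\in(0,H]$.
\end{enumerate}
\end{prop}
\begin{proof}
\begin{enumerate}
\item Let $v_{-a}$ be the root of $g_{-a}$, which does not depend on $R_{s,a}$. If $\Delta_s\le d$, there is an action $a$ such that $Q_{s,a}^*-V_s^*\le d$ and some other action is optimal. By Eq.~\eqref{eq:g}, $V_s^*=v_{-a}$ and $g_a(v_{-a})\in[-d,0]$. This confines $R_{s,a}$ to an interval of length $d$ that is determined by the other costs. Take a union bound over $a$.

\item Fix an action $b$ and all costs except $t=R_{s,b}$. The action $b$ is the unique optimal action at $s$ exactly when $g_b(v_{-b})>0$, so the values $t\in[0,1]$ with this property form an interval $I$. The functions
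\[ G=g_b+t,\qquad \Gamma=G+g_{-b} \]
do not depend on $t$. They are convex, piecewise linear and strictly increasing. On $I$, Eq.~\eqref{eq:g} and Proposition \ref{prop:sharp}, whose proof uses only $\Delta_s>0$, give
\[ V_s^*=v(t):=G^{-1}(t),\qquad V_s^*+\theta_s=\bar v(t):=\Gamma^{-1}(t),\qquad \Gamma(\bar v)-\Gamma(v)=\Delta_s. \]
In particular, $\theta_s=\bar v-v$ is a Lipschitz function of $t\in I$ with values in $(0,H]$.

By the first statement and Fubini's theorem, we may assume that $\Delta>0$ for almost every $t\in I$. Consider such a $t$ at which $v$ and $\bar v$ are differentiable. The policy $\pi^*$ stays optimal under small changes of $t$, so $v'=N_{s,s}$. Since $\bar v>v$, convexity gives both $\Gamma'(\bar v)\ge G'(v)$ and $\Gamma'(\bar v)\ge\Delta_s/\theta_s$. Hence
\[ \bar v'\le\min\{N_{s,s},\ \theta_s/\Delta_s\},\qquad \theta_s'=\bar v'-N_{s,s}\le0 . \]
Writing $N_{s,s}=\bar v'-\theta_s'$, we obtain
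\begin{equation}\label{eq:key}
\frac{N_{s,s}}{\theta_s+\epsilon}\le\min\left\{\frac1{\Delta_s},\frac H\epsilon\right\}+\left(-\frac{d}{dt}\ln(\theta_s+\epsilon)\right).
\end{equation}

The last term is nonnegative, and its integral over $I$ is at most $\ln(1+H/\epsilon)\le\ln(2H/\epsilon)$. Integrate Eq.~\eqref{eq:key} over $I$ against the density of $t$, average over the other costs, and sum over $b$. This gives
\[ \E\left[\frac{N_{s,s}}{\theta_s+\epsilon}\right]\le\E\min\left\{\frac1{\Delta_s},\frac H\epsilon\right\}+A\phi\ln\frac{2H}\epsilon . \]
By the first statement, the remaining expectation is at most $1+\int_1^{H/\epsilon}A\phi\,y^{-1}dy$. Since $A\phi\ge2$, this is at most $A\phi\ln(2H/\epsilon)$.
\end{enumerate}
\end{proof}

\begin{thm}\label{thm:main}
Consider PMD with step size $\eta>0$ and $\Lambda<\infty$ on a $\phi$-smoothed MDP. The initial policy is arbitrary and may depend on the costs.
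\begin{enumerate}
\item For every $\epsilon\in(0,H]$,
\[ \E K_\epsilon\le\left(3H+\frac{16\Lambda n}{\eta}\right)\ln\frac{2H}\epsilon . \]
\item Suppose that Eq.~\eqref{eq:holder} holds, and let $\delta\in(0,1)$. With probability at least $1-\delta$,
\[ K\le C\left(H+\frac n{\eta\delta}\right)\ln\frac{Hn}{\delta\min\{1,\eta\}}, \]
where $C$ depends only on $L$ and $\nu$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $Z_\epsilon=\sum_sN_{s,s}/\max\{\theta_s,\epsilon\}$. Since $\theta_s+\epsilon\le2\max\{\theta_s,\epsilon\}$, Proposition \ref{prop:iso} gives $\E Z_\epsilon\le4n\ln(2H/\epsilon)$. The first statement follows from Theorem \ref{thm:det}.

For the second, take $\epsilon=\epsilon_0(\frac{\delta}{2n})$. By Proposition \ref{prop:iso} and Markov's inequality, with probability at least $1-\delta$ we have both $\Delta>\frac\delta{2n}$ and $Z_\epsilon\le\frac{8n}{\delta}\ln\frac{2H}{\epsilon}$. As $\epsilon_0(\cdot)$ is increasing, Theorem \ref{thm:det} then gives
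\[ K\le1+K_\epsilon\le1+\left(3H+\frac{32\Lambda n}{\eta\delta}\right)\ln\frac{2H}\epsilon . \]
\end{proof}

\begin{remark}
Theorem \ref{thm:main} involves no mixing assumption and no distribution mismatch coefficient. It also holds for non-decreasing step sizes $\eta_k\ge\eta$, since $\sum_{i=k}^{k+m}(D^{(i)}-D^{(i+1)})/\eta_i\le D^{(k)}/\eta$ in the proof of Proposition \ref{prop:restart}.
\end{remark}

\subsection{Lower Bounds for Euclidean Distance}
The Euclidean update is $\pi_s^{(k+1)}=\proj(\pi_s^{(k)}-\eta Q_s(\pi^{(k)}))$. Recall that $\proj(y)=(y+\alpha\bm1)_+$, where $\alpha$ makes the entries sum to one. We first solve this recursion for a fixed cost vector.

\begin{prop}\label{prop:bandit}
Let the two smallest entries of $c\in\sR^A$ differ by $d>0$. Let $p^{(0)}$ be uniform and $p^{(k+1)}=\proj(p^{(k)}-\eta c)$. Then $p^{(k)}=\proj(-k\eta c)$. The mass of $p^{(k)}$ outside the cheapest action is at least $(1-k\eta d)/2$, and it is zero if $k\eta d\ge1$.
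\end{prop}
\begin{proof}
Suppose that $p_a^{(k)}=(\lambda-k\eta c_a)_+$, and write $p_a^{(k+1)}=(p_a^{(k)}-\eta c_a+\alpha)_+$. If $p_a^{(k)}=0$, then $c_a$ exceeds every cost in the support. In that case $\alpha\le\eta c_a$, since otherwise all entries in the support would increase. Hence $p_a^{(k+1)}=(\lambda+\alpha-(k+1)\eta c_a)_+$ for every $a$, which proves the formula by induction.

If $k\eta d\ge1$, the formula gives a vertex. In general, the two cheapest actions have probabilities that differ by at most $k\eta d$. So the mass $x$ outside the cheapest one satisfies $1-2x\le k\eta d$.
\end{proof}

\begin{thm}\label{thm:lower}
Consider Euclidean PMD, and fix $S,A,\gamma,\phi$ and $\eta$.
\begin{enumerate}
\item There is a $\phi$-smoothed MDP on which, from the uniform policy, $\E K_\epsilon\ge\frac n{4\eta}\ln\frac H{8n\epsilon}$ for every $\epsilon$. In particular, $\E K=\infty$.
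\item If $\phi\ge5$ and $S\ge3$, there are a $\phi$-smoothed MDP and an initial policy for which $K_\epsilon\ge\min\{S-2,\lfloor H/10\rfloor\}$ for every $\epsilon<H/10$.
\end{enumerate}
\end{thm}
\begin{proof}
\begin{enumerate}
\item Let every state be absorbing and every cost be uniform on $[0,1/\phi]$. Then $Q_s(\pi)-R_s$ is a multiple of $\bm1$, and $w_s^{(k)}\ge H\Delta_sx_s(\pi^{(k)})$. By Proposition \ref{prop:bandit}, the error is at least $H\Delta/4$ for all $k\le1/(2\eta\Delta)$. The law of uniform spacings gives $\Pr(\Delta>d)=(1-\phi d)^{SA}$, so the density of $\Delta$ is at least $n/2$ on $[0,\frac1{2n}]$. For $\epsilon<H/(8n)$, we get
\[ \E K_\epsilon\ge\int_{4\epsilon/H}^{1/(2n)}\frac1{2\eta t}\cdot\frac n2\,dt=\frac n{4\eta}\ln\frac H{8n\epsilon}. \]
For larger $\epsilon$ the claim is trivial.

\item Let $\ell$ be the claimed bound, which we may assume is positive. Take states $1,\dots,\ell$ and two absorbing states $0$ and $\sB$. Any remaining states are absorbing and play no role. At a state $i\in\{1,\dots,\ell\}$, one action exits to $\sB$ and the others move to $i-1$. Costs are uniform on $[0,\frac15]$ at state $0$, on $[\frac25,\frac35]$ at $\sB$ and for the exits, and on $[\frac45,1]$ for the moves. Initially the states $1,\dots,\ell$ all exit.

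Suppose that states $i$ and $i-1\ge1$ both exit with probability one. At $i$, the $Q$-value of a move then exceeds that of the exit by at least
\[ \tfrac15+\gamma\left(\tfrac25-(1-\gamma)V_{\sB}(\pi)\right)\ge\tfrac{1-\gamma}5>0, \]
so $i$ still exits after the update. By induction, all states $i>k$ exit at iteration $k$. For $k<\ell$ this gives $V_\ell(\pi^{(k)})\ge2H/5$, whereas $V_\ell^*\le\ell+H/5\le3H/10$.
\end{enumerate}
\end{proof}

Thus the term $(n/\eta)\ln(H/\epsilon)$ of Theorem \ref{thm:main} is sharp, including its logarithm, whenever $\epsilon\le H/(8n)^2$. The term $H\ln(H/\epsilon)$ is sharp up to its logarithm when $S$ is at least of order $H$. We do not know its correct size for much smaller $S$.

\subsection{Application to Common Divergences}
Lin and Zhang \cite[Theorem 4.3]{lin} divide mirror maps according to whether the gradient exists on the boundary of the simplex. Our upper bounds cover the following maps of the first kind.
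\begin{enumerate}
\item Cocoercive maps, as in \cite[Theorem 4.5]{lin}. Their gradients are Lipschitz, so Eq.~\eqref{eq:holder} holds with $\nu=1$.
\item Tsallis maps $h(p)=(\sum_ap_a^q-1)/(q-1)$ with $q>1$. Here $\nu=\min\{1,q-1\}$ and $L=q/\nu$.
\item Decomposable maps $h(p)=\sum_a\psi(p_a)$ with $\psi$ convex and $\psi'$ continuous on $[0,1]$. Writing the divergence as a Stieltjes integral gives
\[ \omega(x)\le\int_0^1\Big(\min\{At,x\}\,1_{\{t\le x\}}+(1-t)\,1_{\{1-t\le x\}}\Big)\,d\psi'(t). \]
Integrating against $x^{-2}dx$ yields $\Lambda\le(2+\ln A)(\psi'(1)-\psi'(0))$. So the bounds on $K_\epsilon$ hold even without Eq.~\eqref{eq:holder}.
\end{enumerate}

Maps of the second kind keep the iterates in the relative interior. They include KL and the Tsallis maps with $0<q<1$. Their iterates depend on the sum of all past $Q$-values, so an early error of size $H$ has to be repaid at the rate of the gap. Random costs do not prevent this.

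\begin{thm}\label{thm:kl}
Let $h$ be finite, convex and permutation invariant on $\Delta(\gA)$, and differentiable on its relative interior. Suppose that the PMD iterates from the uniform policy stay in the relative interior, and let $D_0=D(e_a,\bm1/A)$. Let $S\ge4$, $\phi\ge4$, $A$ be even, and $H\ge8(1+D_0/\eta)$. Then there is a $\phi$-smoothed MDP on which, from the uniform policy,
\[ \E K_\epsilon\ge c\,Hn\ln\frac1{nA\epsilon} \]
for every $\epsilon$, where $c>0$ is an absolute constant.
\end{thm}
\begin{proof}
Take two absorbing states $\sG$ and $\sB$, a state $\sU$, and $S-3$ decision states. At $\sU$, half of the actions lead to $\sG$ and half to $\sB$. At a decision state, half lead to $\sG$ and half to $\sU$. Costs are uniform on $[1-1/\phi,1]$ at $\sB$ and on $[0,1/\phi]$ elsewhere. Let $m_\sG$ be the least cost at $\sG$, and $m_\sU$ the least cost of an action from $\sU$ to $\sG$.

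\emph{The accumulated error.} Every policy has $V_\sB-V_\sG\ge H/2$. So the $Q$-value of an action from $\sU$ to $\sB$ exceeds $m_\sU+\gamma V_\sG$ by at least $\gamma H/2-1/4=H/2-3/4$. Hence $V_\sU^*=m_\sU+\gamma V_\sG^*$, and
\[ w_\sU^{(i)}\ge\gamma w_\sG^{(i)}\ \text{ for all } i,\qquad w_\sU^{(0)}\ge\gamma w_\sG^{(0)}+H/4-3/8. \]
At $\sG$ we have $(1-\gamma)w_\sG^{(i)}=\langle R_\sG,\pi_\sG^{(i)}-\pi_\sG^*\rangle$. By Eq.~\eqref{eq:three}, these terms sum to at most $1/4+D_0/\eta$. Since $\gamma\ge7/8$, for every $k\ge1$ we obtain
\begin{equation}\label{eq:debt}
\gamma\sum_{i<k}\left(w_\sU^{(i)}-w_\sG^{(i)}\right)\ge\gamma\left(\frac H4-\frac58-\frac{D_0}\eta\right)\ge\frac H{10}.
\end{equation}

\emph{A decision state.} At a decision state $s$, let $X_s$ and $Y_s$ be the least costs of going to $\sU$ and to $\sG$, and let $b$ be the action of cost $Y_s$. Put
\[ \zeta=\gamma(V^*_\sU-V^*_\sG)=\gamma(m_\sU-m_\sG),\qquad \xi_s=Y_s-X_s-\zeta, \]
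and suppose that $\xi_s>A\epsilon$. Then $Q_{s,b}^*-V_s^*=\xi_s$. By Eq.~\eqref{eq:debt}, for $1\le k<H/(10\xi_s)$ the action $b$ is almost surely the unique minimizer of $\sum_{i<k}Q_{s,a}(\pi^{(i)})$.

The iterates are interior and the start is uniform, so $\nabla h(\pi_s^{(k)})$ equals $-\eta\sum_{i<k}Q_s(\pi^{(i)})$ up to a multiple of $\bm1$. For a permutation invariant convex $h$, the inequality $p_a\ge p_b$ implies $\nabla_ah(p)\ge\nabla_bh(p)$. Thus $b$ has the largest probability, and $w_s^{(k)}\ge\xi_s/A>\epsilon$. This also holds at $k=0$, so $K_\epsilon\ge H/(10\xi_s)$.

\emph{Averaging.} The variables $X_s$, $Y_s$ and $m_\sU$ have density $\frac{A\phi}2(1-\phi t)^{A/2-1}$. This is at most $A\phi/2$, and it is at least $A\phi/4$ on $[0,\frac1{A\phi}]$. The variable $m_\sG$ is stochastically smaller than $m_\sU$, so $|\zeta|\le\frac1{4A\phi}$ with probability at least $1/256$.

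Given such a $\zeta$, the $\xi_s$ are independent. By convolution, their densities on $(0,1/n]$ lie between $A\phi/32$ and $A\phi/2$. So for each $s$, with probability at least $1/2$ no other $\xi_{s'}$ lies in $(0,1/n]$. Summing over these disjoint possibilities, for $A\epsilon<1/n$ we get
\[ \E K_\epsilon\ge\frac1{256}\cdot\frac{S-3}2\int_{A\epsilon}^{1/n}\frac H{10t}\cdot\frac{A\phi}{32}\,dt. \]
Since $S-3\ge S/4$, the theorem follows.
\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Bregman divergence & Largest $\E K_\epsilon$ over $\phi$-smoothed MDPs & Reference\\
\midrule
Euclidean, Tsallis $q>1$ & $O\big((H+n/\eta)\ln\frac{2H}{\epsilon}\big)$ & Theorem \ref{thm:main}\\[2pt]
Euclidean & $\Omega\big(\min\{S,H\}+(n/\eta)\ln\frac{H}{8n\epsilon}\big)$ & Theorem \ref{thm:lower}\\[2pt]
KL, Tsallis $0<q<1$ & $\Omega\big(Hn\ln\frac1{nA\epsilon}\big)$ & Theorem \ref{thm:kl}\\
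\bottomrule
\end{tabular}
\caption{Iteration counts for a constant step size, under the conditions of the cited theorems.}
\end{table}

\section{The Random MDP of the Experiments}
In \cite[Section 5]{lin}, all entries of $R$ and $P$ are drawn independently from $\mathrm{Unif}(0,1)$, the rows of $P$ are normalized, and the initial policy is uniform. For this ensemble even the additive term $H$ disappears.

\begin{thm}\label{thm:law}
Run Euclidean PMD on this ensemble. Fix $A\ge2$ and $\eta>0$, let $S\to\infty$, and let $\gamma\in[0,1)$ depend on $S$ in any way. Then $SA\Delta$ converges in law to a standard exponential variable, and $\eta\Delta K\to1$ in probability. Consequently,
\[ \Pr\left(K\le y\cdot\frac{SA}{\eta}\right)\to e^{-1/y},\quad\forall y>0. \]
\end{thm}
\begin{proof}
Unless stated otherwise, limits of random variables are in probability. Let $M$ be the $SA\times S$ matrix with entries $P(s'|s,a)-1/S$. Then $M\bm1=0$, and $Q_s(\pi)=R_s+\gamma(MV(\pi))_s$ up to a multiple of $\bm1$.

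A uniform variable $U$ has $\E U=\E|2U-1|=\frac12$. So Hoeffding's inequality and a union bound over the rows give two facts. First, $\|My\|_\infty\to0$ for any $y\in[0,1]^S$ that is independent of $P$. Second, with probability tending to one, all entries of $M$ are at most $2/S$ in absolute value and all rows have $\ell_1$-norm at most $2/3$. We use this last event in the estimates below.

If a vector $z$ is within $\|Mz\|_\infty$ of $y+c\bm1$ in the maximum norm, then $\|Mz\|_\infty\le\|My\|_\infty+\frac23\|Mz\|_\infty$. Put $m_s=\min_aR_{s,a}$ and $f_s(\pi)=\langle Q_s^*,\pi_s\rangle-V_s^*\ge0$. Apply this observation to the Bellman equations for $V^*$ and $V(\pi)$, and to $V(\pi)-V^*=f(\pi)+\gamma P(\pi)(V(\pi)-V^*)$. We get
\begin{gather}
\|MV^*\|_\infty\le3\|Mm\|_\infty\to0,\qquad\|MV(\pi)\|_\infty\le3\|Mr(\pi)\|_\infty,\label{eq:M1}\\
\|M(V(\pi)-V^*)\|_\infty\le3\|Mf(\pi)\|_\infty\le\frac6S\sum_sf_s(\pi).\label{eq:M2}
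\end{gather}

\emph{Step 1: the gap.} Condition on $P$, on $\pi^*$ and on the costs of the optimal actions. These determine the thresholds $\tau_{s,a}=V_s^*-\gamma\langle P(\cdot|s,a),V^*\rangle$. The only constraint on the remaining costs is $R_{s,a}>\tau_{s,a}$. So they are independent and uniform on $(\max\{\tau_{s,a},0\},1)$, and their advantages are $R_{s,a}-\tau_{s,a}$. By Eq.~\eqref{eq:M1}, both $\tau_{s,a}-m_s$ and $R_{s,a_s^*}-m_s$ tend to zero, uniformly in $s$ and $a$.

Fix $t>0$ and $\delta\in(0,\frac12)$. Let $d=t/(SA)$ and $\gS_\delta=\{s:R_{s,a_s^*}\in[\delta,1-\delta]\}$. With probability tending to one, the conditional probability that $\Delta_s>d$ for all $s\in\gS_\delta$ equals
\[ \prod_{s\in\gS_\delta}\prod_{a\ne a_s^*}\left(1-\frac d{1-\tau_{s,a}}\right)\ \longrightarrow\ \exp\left(-t\int_\delta^{1-\delta}(A-1)(1-u)^{A-2}du\right). \]
The limit is the law of large numbers for the $m_s$, which are independent with density $A(1-u)^{A-1}$.

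If $\Delta_s\le d$ at a state outside $\gS_\delta$, the proof of Proposition \ref{prop:iso} confines the cost of the second best action to an interval of length $d$ determined by the other costs. In addition, one of the other costs at $s$ lies outside $[\delta,1-\delta]$. The probability that this happens at some state is at most $SAd\cdot2A\delta=2At\delta$. Letting $\delta\to0$ gives $\Pr(SA\Delta>t)\to e^{-t}$.

\emph{Step 2: the total perturbation vanishes.} Let $\beta_k=\|Mw^{(k)}\|_\infty$ and $B=\eta\sum_{k\ge0}\beta_k$. We show that $B\to0$.

Let $\tilde\pi_s^{(k)}=\proj(-k\eta R_s)$, which is independent of $P$. Suppose that $\max_s\|\pi_s^{(k)}-\tilde\pi_s^{(k)}\|_2\to0$ for a fixed $k$, as is true for $k=0$. Then $\|MV(\pi^{(k)})\|_\infty\to0$ by Eq.~\eqref{eq:M1}. Since $\proj$ is nonexpansive and ignores multiples of $\bm1$, Proposition \ref{prop:bandit} gives the same hypothesis for $k+1$. Hence $\beta_k\to0$ for every fixed $k$.

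Let $\bar D_k$ and $\bar x_k$ be the averages of $D_s^{(k)}$ and $x_s(\pi^{(k)})$ over the states, and let $\Phi_k=6\bar D_k+\eta\beta_k$. Consider the states whose two smallest costs differ by more than $1/(k\eta)$. With probability tending to one, $\tilde\pi_s^{(k)}=\pi_s^*$ at all of them. The other states form a fraction at most $A/(k\eta)+o(1)$, and $D_s^{(k)}\le1$. So for fixed $k\ge1$,
\begin{equation}\label{eq:start}
\Phi_k\le\frac{6A}{k\eta}+o(1).
\end{equation}

To control the later iterations, note that
\begin{equation}\label{eq:inner}
\langle Q_s(\pi^{(k)}),\pi_s^{(k+1)}-\pi_s^*\rangle\ge f_s(\pi^{(k+1)})-2\beta_kx_s(\pi^{(k+1)}).
\end{equation}
Insert this in Eq.~\eqref{eq:three}, average over $s$, and use Eq.~\eqref{eq:M2}. The result is
\[ \Phi_{k+1}\le6\bar D_k+12\eta\beta_k\bar x_{k+1}\le12\Phi_k. \]
Since $D_s^{(k+1)}\ge x_s(\pi^{(k+1)})^2/2$, we get $\bar x_{k+1}^2\le\Phi_{k+1}/3\le4\Phi_k$. If $\Phi_k\le48^{-2}$, then $12\bar x_{k+1}\le\frac12$, and so $\Phi_{k+1}\le\Phi_k-\eta\beta_k/2$. By induction, $\Phi_k\le48^{-2}$ implies $\eta\sum_{i\ge k}\beta_i\le2\Phi_k$. Together with Eq.~\eqref{eq:start}, this gives $B\le12A/(k\eta)+o(1)$ for every large fixed $k$. Thus $B\to0$.

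\emph{Step 3: termination.} Let $\hat\pi_s^{(k)}=\proj(-k\eta Q_s^*)$. Proposition \ref{prop:bandit} and nonexpansiveness give $\|\pi_s^{(k)}-\hat\pi_s^{(k)}\|_2\le\sqrt AB$ for all $k$ and $s$. At $k=K$ and a state with $\Delta_s=\Delta$, Proposition \ref{prop:bandit} therefore yields
\[ \eta\Delta K\ge1-2\sqrt AB. \]

For the upper bound, let $d_{k,s}=\|\pi_s^{(k)}-\pi_s^*\|_2$ and $d_k=\max_sd_{k,s}$. At $k_0=\lceil1/(\eta\Delta)\rceil$ we have $\hat\pi^{(k_0)}=\pi^*$, so $d_{k_0}\le\sqrt AB$. The optimality condition of the projection and Eq.~\eqref{eq:inner} give
\[ d_{k+1,s}^2\le d_{k,s}\,d_{k+1,s}-\eta(\Delta-2\beta_k)\,x_s(\pi^{(k+1)}). \]
Here $d_{k+1,s}/\sqrt2\le x_s(\pi^{(k+1)})\le d_{k+1,s}$. Hence $d_{k+1}\le d_k-\eta\Delta/\sqrt2+2\eta\beta_k$ whenever $d_{k+1}>0$. Summing from $k_0$, we find
\[ \eta\Delta K\le1+2\eta\Delta+\sqrt2(\sqrt A+2)B. \]
Since $B\to0$ and $\Delta\to0$, the proof is complete.
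\end{proof}

\begin{remark}
The instance in \cite{lin} has $S=20$, $A=100$ and $\Delta=0.0012$, so $SA\Delta=2.4$. At $\eta=1$, the leading term $1/(\eta\Delta)$ is about $833$. These numbers are only an illustration, since Theorem \ref{thm:law} keeps $A$ fixed as $S$ grows.
\end{remark}

\end{document}
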